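# MATCHING BOUNDS FOR LOW-DEGREE RATIONAL ITERATION METHODS FOR NONLINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse-free iteration of Mine, Ohno and Noda is a rational function of degree two of the gradient and the Hessian of a Lagrangian. This paper asks how much can be gained by using rational functions of degree $d$. Consider problems with $n$ variables and $m$ constraints that satisfy their regularity conditions and have Frobenius condition number at most $\kappa$. Suppose that $2\le d\le m/10$ and $\kappa^2\ge4(n+2m)$. Let $\rho$ be the best worst-case local one-step contraction factor, in the Euclidean norm, of such iterations whose denominators do not vanish at the solution. We prove that, up to absolute constant factors, $\log(1/\rho)$ equals

$$\frac{d^2}{\kappa(\kappa+d)}+\frac{d^2}{\kappa^2\log(\kappa^2/d)}.$$

In this range, Chebyshev acceleration of their iteration has the optimal order up to degree $\kappa\log\kappa$. For much larger degrees it does not, and an iteration based on truncated inclusion–exclusion does.

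## 1. Introduction

Let $f,h_1,\ldots,h_m$ be real functions of class $C^3$ on $R^n$. We are concerned with local solutions of the problem

$$\text{minimize } f\quad\text{subject to}\quad h_i\le0\quad(i=1,\ldots,m).\tag{1}$$

Using squared slack variables, put $g_i=h_i+x_{n+i}^2$ and $\phi=f+\sum_i\lambda_ig_i$. Regard $z=(x,\lambda)$ as a column vector of dimension $\nu=n+2m$, and let $p(z)$ and $A(z)$ be the gradient and the Hessian of $\phi$. An asterisk denotes the transpose. We write $\|\cdot\|$ for the Euclidean norm, which for matrices means the Frobenius norm, and $\|\cdot\|_2$ for the spectral norm.

Mine, Ohno and Noda [8] proved that the iteration

$$z\mapsto z-\alpha\|A(z)\|^{-2}A(z)p(z),\qquad0<\alpha<2,\tag{2}$$

converges locally to every point $\bar z$ at which

(a) $p=0$,

(b) $\phi_{xx}$ is positive definite,

(c) $\partial g/\partial x$ has rank $m$.

These conditions make all multipliers positive and all slack variables zero, so they imply $m\le n$.

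Put $\bar A=A(\bar z)$. The Jacobian of (2) at $\bar z$ is $I-\alpha\|\bar A\|^{-2}\bar A^2$. Its spectral norm is $1-\alpha/\kappa(\bar A)^2$, where

$$\kappa(\bar A)=\|\bar A\|\,\|\bar A^{-1}\|_2$$

is the Frobenius condition number (see Demmel [5]).

The step in (2) is a rational function of degree 2 of the entries of $p$ and $A$. Newton's step is one of degree $\nu$, and its Jacobian at $\bar z$ is zero. We study what intermediate degrees can achieve.

## 2. The Main Theorem

Fix $m\le n$. Let $\mathcal C(\kappa)$ be the class of problems (1), each taken with a point $\bar z$ that satisfies (a)–(c) and $\kappa(\bar A)\le\kappa$.

A *rational iteration of degree $d$* for this class is a map

$$\Gamma(z)=z-\Psi(p(z),A(z))$$

in which each component of $\Psi$ is a quotient of two real polynomials of total degree at most $d$ in the entries of $p$ and $A$. The numerators must vanish identically at $p=0$, and the denominators must be nonzero at $(0,\bar A)$ throughout the class. Different components may have different denominators. The coefficients may depend on $n$, $m$ and $\kappa$. No symmetry is assumed.

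With $B(A)=\partial\Psi/\partial p\,(0,A)$, the *contraction factor* of $\Gamma$ is

$$K(\Gamma)=\sup_{\mathcal C(\kappa)}\ \limsup_{z\to\bar z}\frac{\|\Gamma(z)-\bar z\|}{\|z-\bar z\|}=\sup_{\mathcal C(\kappa)}\|I-B(\bar A)\bar A\|_2 .\tag{3}$$

The convergence proof in [8] proceeds by bounding this same one-step ratio. Let $\rho_d(\kappa)$ be the infimum of $K(\Gamma)$ over all rational iterations of degree $d$.

**Theorem.** *Suppose that $m\le n$, $2\le d\le m/10$ and $\kappa^2\ge4(n+2m)$. Put*

$$D=\frac d\kappa,\qquad H=\log\frac{\kappa^2}d,\qquad\Phi=\frac{D^2}{1+D}+\frac{D^2}H .$$

*There are absolute positive constants $c$ and $C$ such that*

$$e^{-C\Phi}\le\rho_d(\kappa)\le e^{-c\Phi}.\tag{4}$$

*The lower bound already holds for strictly convex quadratic programs with linear constraints. The upper bound is attained by explicit iterations whose components have a common denominator.*

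Under these assumptions there are three regimes.

| Degree | Order of $\log(1/\rho_d(\kappa))$ | Attained by |
|---|---|---|
| $d\le\kappa$ | $d^2/\kappa^2$ | Chebyshev acceleration of (2) |
| $\kappa\le d\le\kappa\log\kappa$ | $d/\kappa$ | Chebyshev acceleration of (2) |
| $d\ge\kappa\log\kappa$ | $d^2/(\kappa^2H)$ | truncated inclusion–exclusion |

## 3. Preliminaries

The assumptions of the theorem are in force in §3 and §4. They give $H\ge\log120$. The letters $c$ and $C$ denote absolute positive constants that may change from line to line. Put

$$N=9d,\qquad\eta=\frac{300d}{\kappa^2}=300e^{-H},\qquad X=d\eta=300D^2,$$

$$\Sigma=\Big\{t\in R^N:\ t\ge0,\ \sum t_j\le36d\Big\},\qquad\theta_i=18d\sin^2\frac{i\pi}{20d}\quad(0\le i\le10d).$$

Note that $i^2/(6d)\le\theta_i\le i^2/d$.

We first describe the test problems. Let $M\le m$ and $0<\beta\le1$. Let $J$ be an $M\times M$ matrix whose squared singular values are $(1+\beta)(1+y_j)$, with $y_j\ge0$. Put $\hat J=\mathrm{diag}(J,\sqrt{1+\beta}\,I_{m-M})$ and $\hat x=(x_1,\ldots,x_m)^*$, and let $\mathbf 1$ be the vector of ones. Consider

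$$\text{minimize }\ \frac\beta2\|\hat x\|^2+\frac12\sum_{j=m+1}^nx_j^2-\frac12\mathbf 1^*\hat J\hat x\quad\text{subject to}\quad\hat J\hat x\le0.\tag{5}$$

Conditions (a)–(c) hold at $\bar x=0$, $\bar\lambda=\frac12\mathbf 1$. After a reordering of the coordinates,

$$\bar A=\begin{bmatrix}\beta I&\hat J^*\\ \hat J&0\end{bmatrix}\oplus I_n .$$

Every eigenvalue $\mu$ of the first block satisfies $\mu^2-\beta\mu\ge1+\beta$, so $|\mu|\ge1$. Hence (5) belongs to $\mathcal C(\kappa)$ if

$$\|\bar A\|^2=n+\beta^2m+2(1+\beta)\Big(m+\sum y_j\Big)\le\kappa^2.\tag{6}$$

We then call $J$ *admissible*. For $\beta=1$ it is enough that $\sum y_j\le\kappa^2/8$.

The next lemma turns an iteration into a system of scalar polynomials. It uses averaging over a group, an idea familiar from Minsky and Papert [9]. Placing the weight of a right-hand side at extremal points is also standard (see, for example, Shamir [11]).

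**Lemma 1.** *Suppose that a rational iteration of degree $d$ has contraction factor at most $\rho$ on the admissible problems (5). Let $0<\varepsilon\le1/2$. Then there are polynomials $Q,R_0,R_1,\ldots,R_N$ of degree at most $d$ in $t_1,\ldots,t_N$, with $Q>0$ on $\Sigma$, such that for $1\le j\le N$ and $1\le i\le10d$,*

$$R_j=Q\ \text{ when }t_j=-\eta,\qquad R_j=R_0\ \text{ when }t_j=0,\tag{7}$$

$$(1-\varepsilon)R_0^2+\frac{\varepsilon}{12d}R_j^2\le\rho^2Q^2\quad\text{on }\Sigma,\tag{8}$$

$$(1-\varepsilon)R_0^2+\frac{\varepsilon}{12\,i^{3/2}}R_j^2\le\rho^2Q^2\quad\text{on }\Sigma\cap\{t_j=\theta_i\}.\tag{9}$$

*Proof.* Take $\beta=1$, $i_0=\lfloor d^{2/3}\rfloor$ and $M=N+i_0+1\le10d$. The entries in any one row of $B$ have a common denominator. Consider the row of $I-B\bar A$ that belongs to $\lambda_1$, restricted to the columns that belong to $\lambda_1,\ldots,\lambda_M$. It gives

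$$\|b-Ju(J)/q(J)\|\le\rho\quad\text{for all admissible }J.\tag{10}$$

Here $b$ is the first unit vector, $u$ is a polynomial vector of degree at most $d-1$, and $q$ is a polynomial of degree at most $d$ that is nonzero at admissible matrices. Admissibility depends only on the singular values. By a fixed orthogonal change $J\mapsto OJ$, we may therefore take $b$ to be any unit vector. We shall choose one with positive entries.

Let $v_0(J)=q(J)^2b-q(J)Ju(J)$. Average with respect to Haar measure over the pairs $(O,O')$ of orthogonal matrices with $Ob=b$:

$$\bar q(J)=\int q(OJO')^2,\qquad v(J)=\int O^*v_0(OJO').$$

For admissible $J$ we have $\bar q(J)>0$ and $\|v(J)\|\le\rho\bar q(J)$. For all $J$ and all such pairs,

$$\bar q(OJO')=\bar q(J),\qquad v(OJO')=Ov(J),$$

and $\bar q(J)b-v(J)$ lies in the range of $J$.

Now take $J=\mathrm{diag}(s_1,\ldots,s_M)$, and put $Q=\bar q$ and $R_j=v_j/b_j$. Taking $O'$ diagonal shows that these polynomials are even in each $s_l$. They therefore have degree at most $d$ in the variables $t_l$ defined by $s_l^2=2(1+t_l/\eta)$.

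If $s_j=0$, then $R_j=Q$. If $s_j=s_l$, then $R_j=R_l$. Indeed, the reflection $O$ in the hyperplane $\{w:b_lw_j=b_jw_l\}$ fixes $b$ and satisfies $OJO=J$, so $v=Ov$. Finally,

$$\sum_{j=1}^Mb_j^2R_j^2\le\rho^2Q^2\quad\text{if } t\ge0\text{ and }\sum_{j=1}^M t_j\le37d,\tag{11}$$

because $37d/\eta<\kappa^2/8$.

Freeze the last $i_0+1$ variables at $\theta_0,\ldots,\theta_{i_0}$. Their sum is at most $i_0^3/d\le d$. Let $b_j^2=\varepsilon/(12d)$ for each of the $N$ free indices, and let $b_j^2=\varepsilon i^{-3/2}/12$ for the index frozen at $\theta_i$, $i\ge1$. The remaining weight is at least $1-\varepsilon$. Give it to the index frozen at $\theta_0=0$, and call the corresponding polynomial $R_0$.

This gives (7) and (8). For $i\le i_0$, inequality (9) follows from (11), since at $t_j=\theta_i$ the polynomial $R_j$ equals that of the index frozen at $\theta_i$. For $i>i_0$ it follows from (8). ∎

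We also need some classical facts about interpolation. Let $T_r$ be the Chebyshev polynomial of degree $r$.

**Lemma 2.** *Let $G$ be a polynomial in one variable, of degree at most $10d$, with values in a normed space. For every $Y>0$,*

$$\|G(-\eta)\|\le e^{20d\sqrt{\eta/Y}}\max_{[0,Y]}\|G\|.\tag{12}$$

*Moreover,*

$$\|G(-\eta)\|\le e^{5\sqrt X}\sum_{i=0}^{10d}\frac{2\eta}{\eta+\theta_i}\|G(\theta_i)\|.\tag{13}$$

*If the degree is less than $10d$, then*

$$\|G(0)\|\le2\sum_{i=1}^{10d}\|G(\theta_i)\|.\tag{14}$$

*Proof.* Interpolate at $\xi_i=Y\sin^2(i\pi/20d)$, $0\le i\le10d$. The numbers $1/\prod_{l\ne i}(\xi_i-\xi_l)$ are proportional to $(-1)^iw_i$, where $w_i=1/2$ at the two ends and $w_i=1$ otherwise (see [3]). Hence the values of the Lagrange basis at $-\eta$ are proportional to $(-1)^iw_i/(\eta+\xi_i)$. As they alternate in sign, their absolute values add up to

$$T_{10d}(1+2\eta/Y)=\cosh\big(20d\,\mathrm{arsinh}\sqrt{\eta/Y}\big)\le e^{20d\sqrt{\eta/Y}}.$$

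This proves (12). For $Y=18d$, the $i$-th absolute value is at most $2\eta/(\eta+\theta_i)$ times the zeroth, which gives (13). If the degree is less than $10d$, the highest divided difference vanishes. Thus $\sum(-1)^iw_iG(\theta_i)=0$, and (14) follows. ∎

The main difficulty is that $Q$ is arbitrary and may vary enormously on $\Sigma$. We control it in mean square. For a polynomial $P$, let $\|P\|$ be its $L^2$ norm when the variables are independent with density $(\pi t)^{-1/2}e^{-t}$ on $t>0$. Let $\|P\|_\Omega$ be the same norm with the integral restricted to the set $\Omega$ on which the variables of $P$ add up to at most $18d$. For a finite family of polynomials, each norm means the root mean square over the family.

Let $P$ be a polynomial in $t_1,\ldots,t_N$, and let $\xi\in R^k$. For each $k$-tuple $(j_1,\ldots,j_k)$ of distinct indices, substitute $t_{j_1}=\xi_1,\ldots,t_{j_k}=\xi_k$. Denote the resulting family of polynomials in $N-k$ variables by $P[\xi]$. For $S\subset\{1,\ldots,k\}$, let $\mathbf 1_S\in R^k$ be its indicator vector.

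**Lemma 3.** *Every polynomial of degree at most $d$ in at most $N$ variables satisfies*

$$\|P\|\le2\|P\|_\Omega .\tag{15}$$

*If $P$ has $N$ variables and degree at most $d$, and $1\le k\le d+1$, then*

$$\|P[\xi]\|\le(3/2)^ke^{(\xi_1+\cdots+\xi_k)/2}\|P\|\qquad(\xi\ge0),\tag{16}$$

$$\|P[0,\ldots,0]\|\ge2^{-k}\|P\|.\tag{17}$$

*If in addition $k=d+1$ or $k\ge10^4X/H^2$, then*

$$\Big\|\sum_{S\subset\{1,\ldots,k\}}(-1)^{|S|}P[-\eta\mathbf 1_S]\Big\|\le4^{-k}\|P\|.\tag{18}$$

*Proof.* The orthonormal polynomials of the density are the Laguerre polynomials

$$\ell_a(t)=\sqrt{\gamma_a}\sum_{i=0}^a\frac{a(a-1)\cdots(a-i+1)}{(2i)!}(-4t)^i,\qquad\gamma_a=4^{-a}\binom{2a}a .\tag{19}$$

Here $\gamma_a\le(\pi a)^{-1/2}$ for $a\ge1$, and $\sum_{a\ge1}\gamma_a/a=\log4$. We use two standard formulas (see Szegő [12, Chapter V and the problems]). The first is the recurrence

$$t\ell_a=(2a+\tfrac12)\ell_a-\sqrt{(a+1)(a+\tfrac12)}\,\ell_{a+1}-\sqrt{a(a-\tfrac12)}\,\ell_{a-1}.$$

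The second is Mehler's formula for the Hermite polynomials,

$$\sum_{a\ge0}\frac{He_a(u)^2}{a!}\zeta^a=(1-\zeta^2)^{-1/2}e^{\zeta u^2/(1+\zeta)}\qquad(0\le\zeta<1).$$

Since $\ell_a(u^2/2)^2=He_{2a}(u)^2/(2a)!$, it implies $\sum_a\ell_a(t)^2\zeta^a\le(1-\zeta)^{-1/2}e^t$ for $t\ge0$. Integration over $0<\zeta<1$ gives

$$\sum_{a\ge0}\frac{\ell_a(t)^2}{a+1}\le2e^t.\tag{20}$$

Let $P$ have $N'\le N$ variables, and write $P=\sum_{|\mathbf a|\le d}c_{\mathbf a}\prod_j\ell_{a_j}(t_j)$.

*Proof of (15).* Use the recurrence together with

$$2\sqrt{(a+1)(a+\tfrac12)}\,|ww'|\le(a+\tfrac12)w^2+(a+1)w'^2.$$

This shows that the mean of $t_jP^2$ is at most $\sum(4a_j+1)c_{\mathbf a}^2$. The mean of $(\sum t_j)P^2$ is therefore at most $13d\|P\|^2$. So the complement of $\Omega$ carries at most $13/18$ of $\|P\|^2$, and (15) follows.

*An auxiliary inequality.* Let $\psi_1,\ldots,\psi_k$ be linear functionals on polynomials in one variable. Let $\psi P$ be the family obtained by applying $\psi_i$ in the variable $t_{j_i}$, for all tuples of distinct indices. Let $\tau\ge0$ and $\sigma\in\{0,1\}$, and put

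$$\Lambda_i=\sum_a\frac{\psi_i(\ell_a)^2e^{-\tau a}}{a+\sigma}.$$

If $\sigma=0$, we require $\psi_i(1)=0$ and omit $a=0$. For a fixed tuple, apply the Cauchy–Schwarz inequality to each coefficient of the resulting polynomial. Its squared norm is at most

$$\Lambda_1\cdots\Lambda_k\,e^{\tau d}\sum_{\mathbf a}c_{\mathbf a}^2\prod_{i=1}^k(a_{j_i}+\sigma).$$

By Maclaurin's inequality, the mean of the last product over all tuples is at most $(\sigma+d/N')^k$. Hence

$$\|\psi P\|^2\le e^{\tau d}(\sigma+d/N')^k\Lambda_1\cdots\Lambda_k\|P\|^2.\tag{21}$$

*Proof of (16).* Take $\sigma=1$ and $\tau=0$, and let $\psi_i$ be evaluation at $\xi_i$. Use (20) and $20/9<9/4$.

*Proof of (17).* Let $N'\ge8d$, and substitute zero for one variable. Evaluation at zero is the sum of integration and a functional $\psi$ with $\psi(1)=0$ and $\psi(\ell_a)=\sqrt{\gamma_a}$ for $a\ge1$. Each multi-index $\mathbf a$ has at most $d$ nonzero entries, so the family obtained by integration has norm at least $\sqrt{7/8}\,\|P\|$. By (21) with $\sigma=\tau=0$,

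$$\|\psi P\|\le\sqrt{(\log4)/8}\,\|P\|.$$

The difference of the two constants exceeds $1/2$. Apply this $k$ times, with $N'=9d,\ldots,9d-k+1$.

*Proof of (18).* Let every $\psi_i$ be the functional $\psi(F)=F(-\eta)-F(0)$. The left side of (18) is then $\|\psi P\|$. It is zero if $k=d+1$, because each monomial of $P$ misses one of the $k$ variables.

Otherwise $\omega=\sqrt{X/k}\le H/100$. By (19),

$$0\le\psi(\ell_a)\le\sqrt{\gamma_a}\big(\cosh(2\sqrt{a\eta})-1\big)\le2a\eta\sqrt{\gamma_a}\,e^{2\sqrt{a\eta}}.$$

Take $\sigma=0$ and $\tau=\eta/\omega$. We have $4\sqrt{a\eta}\le\tau a/2+8\omega$ and

$$\sum_{a\ge1}a^{1/2}e^{-\tau a/2}\le\sqrt{\frac2{e\tau}}\sum_{a\ge1}e^{-\tau a/4}\le3.5\,\tau^{-3/2}.$$

Thus $\Lambda_i\le9\eta^{1/2}\omega^{3/2}e^{8\omega}$. Since $\tau d=k\omega$ and $d/N=1/9$, inequality (21) gives

$$\|\psi P\|^2\le\big(\eta^{1/2}\omega^{3/2}e^{9\omega}\big)^k\|P\|^2.$$

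The base is at most $10^{-3}\sqrt{300}\,H^{3/2}e^{-0.41H}$. This is less than $1/16$, because $H^{3/2}e^{-0.41H}<2$ for all $H>0$. ∎

The last lemma goes in the opposite direction, from polynomials to iterations. Put

$$r=\lfloor d/2\rfloor,\qquad\Delta=\Big\{y\in R^\nu:\ y\ge0,\ \sum y_j\le\kappa^2\Big\}.$$

**Lemma 4.** *Let $V(y)$ be a symmetric polynomial of degree at most $r$ that is positive on $\Delta$. Let $U_1(y)$ be a polynomial of degree at most $r-1$ that is symmetric in $y_2,\ldots,y_\nu$, and let $U_j$ arise from it by interchanging $y_1$ and $y_j$. If*

$$|V-(1+y_j)U_j|\le\rho V\quad\text{on }\Delta,$$

*then there is a rational iteration of degree $d$, with a common denominator, whose contraction factor is at most $\rho$.*

*Proof.* The power sums of $y_2,\ldots,y_\nu$ are those of all the variables minus powers of $y_1$. Hence $U_j=\sum_ic_i(y)y_j^i$, where $c_i$ is symmetric of degree at most $r-1-i$.

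Let $Z=\kappa^2\|A\|^{-2}A^2-I$. Evaluate $V$ and the $c_i$ at the eigenvalues of $Z$, so that they become polynomials in the traces of the powers of $Z$. Define

$$\Psi(p,A)=\frac{\kappa^2}{\|A\|^2V}\sum_ic_iZ^iAp.\tag{22}$$

The denominator $\|A\|^{2r}V$ and the corresponding numerators are polynomials of degree at most $2r$ in the entries of $p$ and $A$.

For a problem in $\mathcal C(\kappa)$, the eigenvalues of $Z$ at $\bar z$ form a point of $\Delta$. The matrix $I-B(\bar A)\bar A$ is symmetric and has the eigenvalues $1-(1+y_j)U_j/V$. ∎

## 4. Proof of the Main Theorem

We begin with the lower bound in (4). Suppose that an iteration of degree $d$ has contraction factor at most $\rho$ on the admissible problems (5), where $0<\rho<1$. Put $L=\log(1/\rho)$. We must show that $L\le C\Phi$.

In each use of Lemma 1 we normalize so that $\|Q\|=1$. For a real number $\xi$, let $R[\xi]$ be the family whose $j$-th member is $R_j$ with $t_j=\xi$, for $1\le j\le N$. If the substituted values are nonnegative with sum at most $18d$, and the remaining variables lie in $\Omega$, then the whole point lies in $\Sigma$. This allows us to integrate (8) and (9) over $\Omega$.

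**Step 1. If $X\le1/2$, then $1-\rho\le CX$.**

Take $\varepsilon=X$, and put $W=Q-R_0$ and $w=\|W\|/X$. We have

$$Q^2-(1-X)R_0^2\le XQ^2+2|QW|.$$

Therefore (9), (16) and the Cauchy–Schwarz inequality give

$$\|R[\theta_i]\|_\Omega^2\le27\,i^{3/2}e^{\theta_i}(1+2w)\qquad(i\ge1).$$

By (7),

$$G(\xi)=\Big(1-\frac\xi{18d}\Big)^{9d}\,\frac{Q[\xi]-R[\xi]}{\xi+\eta}$$

is a polynomial of degree less than $10d$. Its first factor is at most $e^{-\xi/2}$ on $[0,18d]$. Using (16) again and $\theta_i\ge i^2/(6d)$, we obtain

$$\|G(\theta_i)\|_\Omega\le Cd\sqrt{1+2w}\;i^{-5/4}\qquad(i\ge1).$$

On the other hand, $G(0)=W[0]/\eta$, so (15) and (17) give $\|G(0)\|_\Omega\ge wd/4$. Now (14) yields $w\le C\sqrt{1+2w}$, and hence $w\le C$.

By (8), $|R_0|\le(\rho+X)|Q|$ on $\Sigma$. Together with (15), this gives $1-\rho-X\le2\|W\|\le CX$.

**Step 2. If $\sqrt X\le H/100$, then $L\le C(1+D)$.**

Take $\varepsilon=1/2$ and $G(\xi)=(1-\xi/18d)^{9d}R[\xi]$. By (7)–(9) and (16),

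$$\|G(\theta_i)\|_\Omega\le C\rho(1+i)^{3/4}\qquad(0\le i\le10d).$$

Inequality (18) holds with $k=1$. With (17), it gives $\|Q[-\eta]\|\ge1/4$. Hence $\|G(-\eta)\|_\Omega\ge1/8$, by (7) and (15). Since $\eta/(\eta+\theta_i)\le6X/i^2$ for $i\ge1$, inequality (13) gives

$$1/8\le C\rho(1+X)e^{5\sqrt X}.$$

Taking logarithms proves the claim.

**Step 3. If $\sqrt X>H/100$, then $L\le C(1+D+D^2/H)$.**

Take $\varepsilon=1/2$, so that $|R_j|\le5\sqrt d\,\rho Q$ on $\Sigma$ by (8). Put

$$k=\min\{d+1,\lceil10^4X/H^2\rceil\},\qquad Y=18d/k.$$

Then $k\le CD^2/H^2$.

Let $S\subset\{1,\ldots,k\}$ be nonempty, and choose $i\in S$. For each tuple $(j_1,\ldots,j_k)$, substitute $(t_{j_1},\ldots,t_{j_k})=\xi\mathbf 1_S$ in $R_{j_i}$. Call the resulting family $F(\xi)$. By (7), $F(-\eta)=Q[-\eta\mathbf 1_S]$. For $0\le\xi\le Y$, we have $(1-\xi/Y)^{9d}\le e^{-k\xi/2}$, so (16) gives

$$\big\|(1-\xi/Y)^{9d}F(\xi)\big\|_\Omega\le5\sqrt d\,\rho\,(3/2)^k.$$

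By (12) and (15),

$$\|Q[-\eta\mathbf 1_S]\|\le10\sqrt d\,\rho\,(3/2)^ke^{5\sqrt{Xk}}.$$

By (17) and (18), the left sides add up, over the nonempty sets $S$, to at least $2^{-k}-4^{-k}\ge2^{-k-1}$. Consequently

$$1/\rho\le20\sqrt d\;6^ke^{5\sqrt{Xk}}.$$

Both $k$ and $\sqrt{Xk}$ are at most $CD^2/H$. Also $\log d=H+2\log D\le CD$ in the present case. This proves the claim.

If $D$ is below a sufficiently small absolute constant, Step 1 gives $L\le2(1-\rho)\le CD^2\le C\Phi$. Otherwise $1+D\le CD^2/(1+D)$, and Steps 2 and 3 give $L\le C\Phi$. The lower bound is proved, and we turn to the upper bound.

**Step 4. Chebyshev acceleration.**

In Lemma 4 take $V=1$ and

$$1-(1+y_j)U_j=\frac{T_r(1-2y_j/\kappa^2)}{T_r(1+2/\kappa^2)}.$$

For $r=1$, the iteration (22) is exactly (2) with $\alpha=2\kappa^2/(\kappa^2+2)$. In general,

$$\log\frac1{\rho_d(\kappa)}\ge\log T_r(1+2/\kappa^2)\ge\log\cosh\frac D3\ge\frac{cD^2}{1+D}.$$

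If $D<120H$, the right side is at least a constant times $\Phi$. It remains to obtain the exponent $cD^2/H$ when $D\ge120H$.

**Step 5. Truncated inclusion–exclusion.**

Suppose that $D\ge120H$, and put

$$\omega=10H,\qquad k=\Big\lfloor\Big(\frac D{12\omega}\Big)^2\Big\rfloor\ge1,\qquad\delta=\frac1{\cosh\omega},\qquad\mu=\nu\delta,\qquad\varepsilon_0=e^{-3Hk}.$$

Since $\nu\le\kappa^2=D^2e^{2H}$ and $H\ge\log120$,

$$\mu/k\le57600H^2e^{-8H}\le e^{-4H}.$$

Hence $\mu^k/k!\le(e\mu/k)^k\le\varepsilon_0$, and also $\sum_{i>k}\mu^i/i!\le\varepsilon_0$.

The entire function $\chi(y)=\delta\cos(\omega\sqrt y)$ satisfies $\chi(-1)=1$, and $|\chi(y)|\le\delta$ for $y\ge0$. Let $E_i$ be the $i$-th elementary symmetric function of $\chi(y_1),\ldots,\chi(y_\nu)$. Let $E_i^{(j)}$ be the same function with $\chi(y_j)$ omitted. Define the entire functions

$$F=\sum_{i=0}^k(-1)^iE_i,\qquad F_j=\frac{1-\chi(y_j)}{1+y_j}\sum_{i=0}^{k-1}(-1)^iE_i^{(j)}.$$

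From $E_i=E_i^{(j)}+\chi(y_j)E_{i-1}^{(j)}$ we get

$$F-(1+y_j)F_j=(-1)^kE_k^{(j)}.$$

On $\Delta$, both $|E_i|$ and $|E_i^{(j)}|$ are at most $\mu^i/i!$. Moreover, $F$ is a truncation of the expansion of $\prod_l(1-\chi(y_l))$, and this product is at least $e^{-2\mu}\ge e^{-k}$. Thus

$$|F-(1+y_j)F_j|\le\varepsilon_0,\qquad F\ge e^{-k}-\varepsilon_0\qquad\text{on }\Delta.\tag{23}$$

Let $V$ and $U_j$ be the Taylor polynomials of $F$ and $F_j$ at the origin, of total degree $r-1$. They have the symmetry required in Lemma 4.

To estimate the remainders, fix $y\in\Delta$ and a complex number $\zeta$ with $|\zeta|=4$. Then

$$|\chi(\zeta y_l)|\le\delta e^{2\omega\sqrt{y_l}},\qquad\Big|\frac{1-\chi(\zeta y_j)}{1+\zeta y_j}\Big|\le\omega^2e^{2\omega\sqrt{y_j}}.$$

The second inequality follows by integrating $|\chi'(w)|\le\frac12\omega^2\delta\cosh(\omega\sqrt{|w|})$ along the segment from $-1$ to $\zeta y_j$.

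Each product occurring in $F$ or $F_j$ involves at most $k$ variables. The square roots of these variables add up to at most $\kappa\sqrt k$. This is the point at which the bound on the Frobenius norm produces a gain. As $2\omega\kappa\sqrt k\le d/6$,

$$|F(\zeta y)|,\ |F_j(\zeta y)|\le\omega^2e^{\mu+d/6}.$$

By Cauchy's estimate in $\zeta$, both $|F-V|$ and $(1+y_j)|F_j-U_j|$ are at most

$$(1+\kappa^2)\,\tfrac43\,4^{-r}\omega^2e^{\mu+d/6}\le(2\kappa\omega)^2\,2^{-d}e^{k+d/6}\le e^{k-d/3}\le\varepsilon_0 .$$

Here we used $(2\kappa\omega)^2\le(d/6)^2\le e^{d/6}$, and then $4Hk\le d/3$, which follows from $D^2\le d$.

Together with (23), this gives $V\ge e^{-k}/2$ and $|V-(1+y_j)U_j|\le3\varepsilon_0$ on $\Delta$. By Lemma 4,

$$\rho_d(\kappa)\le6e^k\varepsilon_0\le e^{-2Hk}\le\exp\Big(-\frac{D^2}{14400H}\Big).$$

The better of the two constructions satisfies the upper bound in (4). ∎

## 5. Numerical Example

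The constants in the theorem are too crude for numerical use. At the degree of (2), a short argument of Kantorovich type gives a useful constant, and it allows arbitrary step sizes.

**Proposition.** *Let $2\le m\le n$ and $\kappa^2>\nu$. Suppose that each component of $\Psi$ is a positive continuous function of $A$ times a polynomial of degree at most 2 in $(p,A)$ that vanishes at $p=0$. Then the factor (3) satisfies*

$$K(\Gamma)\ge1-\frac4{\kappa^2-\nu+4}.$$

*Proof.* Use (5) with $M=2$ and small $\beta$. Inequality (10) holds with $\rho=K(\Gamma)$, an affine $u$ and a positive continuous $q$. Average $q$ and $qb-Ju$ as in Lemma 1, without first multiplying by $q$.

For diagonal $J$, the difference $Q-R_j$ is then a polynomial of degree at most 2 in $(s_1,s_2)$. It is even in each variable and vanishes at $s_j=0$, so it is a multiple of $s_j^2$. The two multiples agree, since $R_1=R_2$ when $s_1=s_2$. At an admissible point $y=(0,Y)$ we therefore have, for some real number $a$,

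$$b_1^2(1-a)^2+b_2^2\big(1-a(1+Y)\big)^2\le K(\Gamma)^2.$$

Choose $b_1^2=(1+Y)/(2+Y)$ and $b_2^2=1/(2+Y)$. By the Cauchy–Schwarz inequality,

$$K(\Gamma)\ge b_1^2(1-a)-b_2^2\big(1-a(1+Y)\big)=\frac Y{2+Y}.$$

By (6), $Y$ may approach $(\kappa^2-\nu)/2$ as $\beta\to0$. ∎

Take $n=m=2$ and $\kappa=100$. The table evaluates the closed formulas for this bound and for the three values of $\alpha$ tested in [8].

**Table. Worst-case contraction factors**

| | $\alpha=0.9$ | $\alpha=1.3$ | $\alpha=1.9$ | Lower bound |
|---|---|---|---|---|
| $K$ | 0.99991 | 0.99987 | 0.99981 | 0.9995999 |
| Steps for the powers of $K$ to fall tenfold (rounded) | 25600 | 17700 | 12100 | 5750 |

For fixed $n$ and $m$, as $\kappa\to\infty$ and $\alpha\to2$, no method covered by the proposition improves the gap $1-K$ of (2) by more than a factor tending to 2.

## 6. Remark

The closest lower bounds known to us are of two kinds. Arjevani, Shalev-Shwartz and Shamir [1] bound the rates of stationary linear iterations in which the matrix applied to the right-hand side is scalar or diagonal. The iterations treated here use full matrices that depend on all entries of $A$.

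Nemirovski and Yudin [10] bound the number of matrix–vector products needed to solve a linear system, in terms of the spectral condition number. Dereziński, Epperly and Meyer [6] and Shamir [11] extend these bounds to randomized algorithms. Such bounds do not cover a formula that reads all entries of $A$, as (2) does through $\|A\|$.

They also have a different order on our class. If the $j$ largest singular values are set aside, the spectral condition number of the rest is at most $\kappa/\sqrt j$. By Axelsson and Lindskog [2], conjugate gradients on the normal equations then halve the residual with $O(j+\kappa/\sqrt j)$ products. For the best $j$ this is $O(\kappa^{2/3})$. Liu, Zhao, Xu, Yue and Fang [7] show that the corresponding rate for quadratics of bounded trace is optimal up to logarithms. In the range of our theorem, by contrast, the factor $1/2$ requires degree of order $\kappa$. Rational formulas thus obtain no such saving at fixed accuracy, although Step 5 shows that they do profit from the Frobenius bound at high accuracy.

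The truncation in Step 5 is the classical device of Bonferroni and Brun. The quadratic dependence of $\log(1/\rho)$ on the degree has an analogue in the small-error bounds for the OR function of Buhrman, Cleve, de Wolf and Zalka [4].

The theorem has several limits. It does not determine $\rho_d(\kappa)$ for $m/10<d<\nu$. It measures algebraic degree, and we do not claim that the iteration of Step 5 saves arithmetic operations. The factor (3) is a one-step norm. It equals the spectral radius when $B(\bar A)\bar A$ is symmetric, as in (2) and (22), but we prove no lower bound for the spectral radius in general. Finally, denominators that vanish at $p=0$, such as those of exact line searches, are outside our definition.
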